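# Error control on a tree of hypotheses: a short proof for TreeBH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TreeBH procedure of Bogomolov, Peterson, Benjamini and Sabatti controls a selective false discovery rate at every level of a tree of hypotheses, provided the $p$-values satisfy a positive regression dependence (PRDS) condition. We give a short, self-contained proof under the original assumptions. One recursion attaches to each hypothesis an integer that summarizes the path above it. A quantile transform then turns the data-dependent rejection threshold into a constant one, so that only the definition of a valid $p$-value is needed. The argument uses no partition by numbers of rejections, no change in the form of the PRDS condition, and no telescoping sum. We also derive the three companion theorems.

## Introduction

Large studies often report findings at several resolutions: genetic variants, the genes they regulate, and the tissues in which they do so. Controlling the false discovery rate (FDR) [1] at one resolution gives no guarantee at the others. Extending the two-level method of [2], Bogomolov, Peterson, Benjamini and Sabatti [3] defined a selective FDR for each level of a tree, and proposed the TreeBH procedure to control it. Their main result, Theorem 1, establishes control under positive dependence. It places no restriction on the dependence between a $p$-value and those of its ancestors. All our references to [3] are to the arXiv version.

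The proof in [3] adapts that of Benjamini and Yekutieli [4]. It partitions the sample space by the vector of rejection counts along a path, and regroups the cells by the product of the counts. It then shows that certain unions of cells are increasing sets, and telescopes a sum of conditional probabilities.

For a single family, shorter arguments are available. Blanchard and Roquain [5] isolated the key inequality, called the superuniformity lemma in [6]. The most concise PRDS argument we know is that of Finner, Dickhaus and Roters [7], as presented by Wang [8]. It still telescopes, and it conditions on $\{p\le x\}$, so an additional step is needed to reach it from the assumption in [3], which conditions on $\{p=x\}$. Blanchard and Roquain also noted that the inequality is especially easy when the threshold is a nonincreasing function of the $p$-value alone [5, Lemma 3.2(i)], and they used this case for independent $p$-values.

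Here we show that the easy case already suffices under PRDS. The link is the classical representation of stochastically ordered distributions by their quantile functions (see, e.g., [9]). We have not seen it used for this purpose. To handle the tree, we iterate the familiar device of counting rejections with one $p$-value set to zero (see [8, Section 2]). The integer this produces has as its level sets the events denoted $B_s$ in [3], but defining it recursively makes its properties immediate.

Sections 1 and 2 set up the tree and the error rate. Section 3 describes the procedure and states the results. Section 4 gives an example and compares the proof with earlier ones. Complete proofs, which use no outside results on multiple testing, are in the Supplementary Material.

## 1 The tree and its families

Hypotheses $H_j$ occupy levels $1,\dots,L$ of a finite tree with root $H_0$ at level 0. We write $P(j)$ for the parent of $j$ and $\mathcal F_i$ for the family of children of $i$. Let $\mathcal H_0^\ell$ index the true null hypotheses at level $\ell$. Each $H_j$ other than the root has a $p$-value $p_j\in[0,1]$. A null $p$-value is *valid* if $\mathbb P(p_j\le t)\le t$ for all $t\ge0$.

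Let $\mathcal A_j$ consist of the siblings of $j$ and the siblings of its ancestors. It contains neither $j$ nor any ancestor of $j$. Set
$$m_j=|\mathcal F_{P(j)}|,\qquad M_0=1,\qquad M_j=M_{P(j)}\,m_j .$$
A walk that starts at the root and repeatedly moves to a uniformly chosen child visits $j$ with probability $1/M_j$. Hence
$$\sum_{j\text{ at level }\ell}\frac1{M_j}\le 1. \tag{1}$$

## 2 Error rate

The root is regarded as rejected, and a family is tested only if its parent is rejected. Let $\mathcal S_i\subseteq\mathcal F_i$ be the set of rejected children of $i$. For rejected hypotheses, define the product of the rejection counts along the path by
$$R_0=1,\qquad R_j=R_{P(j)}\,|\mathcal S_{P(j)}| .$$
The selective false discovery proportion of [3, equations (2) and (4)] gives each tested family $\mathcal F_i$ the weight $1/R_i$:
$$\mathrm{sFDP}^\ell=\sum_{\substack{i\text{ rejected}\\ \text{at level }\ell-1}}\frac1{R_i}\cdot\frac{|\mathcal S_i\cap\mathcal H_0^\ell|}{\max\{|\mathcal S_i|,1\}}=\sum_{\substack{j\in\mathcal H_0^\ell\\ j\text{ rejected}}}\frac1{R_j}. \tag{2}$$
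The error rate is $\mathrm{sFDR}^\ell=\mathbb E(\mathrm{sFDP}^\ell)$.

## 3 Testing strategy

### 3.1 The procedure

Given $m$ $p$-values and a bound $\alpha$, the BH procedure [1] finds the largest $r\in\{0,\dots,m\}$ such that at least $r$ of them are at most $r\alpha/m$, and rejects those. By maximality, it makes exactly $r$ rejections.

TreeBH has targets $q^{(1)},\dots,q^{(L)}\in[0,1]$. For $\ell=1,\dots,L$ in turn, and for each rejected $H_i$ at level $\ell-1$, it applies BH to $\mathcal F_i$ with the bound
$$q_i=q^{(\ell)}R_i/M_i . \tag{3}$$

### 3.2 Error rate control

A set $D$ is increasing if $x\in D$ and $y\ge x$ coordinatewise imply $y\in D$.

**Definition 1** ([4]). A vector $X$ is PRDS on its coordinate $X_j$ if, for every increasing Borel set $D$, the conditional probability $\mathbb P(X\in D\mid X_j=x)$ has a version that is nondecreasing in $x$.

**Theorem 1** ([3, Theorem 1]). *Suppose that, for every true null $H_j$, the $p$-value $p_j$ is valid and the vector $(p_k:k\in\{j\}\cup\mathcal A_j)$ is PRDS on $p_j$. Then TreeBH satisfies, for every $\ell\in\{1,\dots,L\}$,*
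$$\mathrm{sFDR}^\ell\le q^{(\ell)}\sum_{j\in\mathcal H_0^\ell}\frac1{M_j}\le q^{(\ell)} .$$

The set $\{j\}\cup\mathcal A_j$ is the family containing $j$, together with the siblings of the ancestors of $j$. Our assumption is therefore exactly condition 1 of [3, Theorem 1] at level 1, and exactly condition 2 at the other levels.

The next result allows other procedures and other error measures within families. Let $\mathcal C_i(\alpha)\ge0$ be the error incurred when the procedure assigned to $\mathcal F_i$ is applied to that family with bound $\alpha$. Following [2], a procedure is *simple* if, with the bound and the other $p$-values fixed, all values of $p_j$ for which $H_j$ is rejected give the same number of rejections.

**Theorem 2** ([3, Theorem 2]). *Test the families with simple procedures at the bounds (3). Suppose that, for each family $\mathcal F_i$, we have $\mathbb E\,\mathcal C_i(\alpha)\le\alpha$ for all $\alpha\in[0,1]$, and that the $p$-values in $\mathcal F_i$ are independent of those in $\mathcal A_i$. Then, for every $\ell$,*
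$$\mathbb E\sum_{\substack{i\text{ rejected}\\ \text{at level }\ell-1}}\frac{\mathcal C_i(q_i)}{R_i}\le q^{(\ell)} .$$

Often only the level-$L$ $p$-values are observed, and the others are obtained by combining them. Simes' rule [10] assigns to a parent with $m$ children the value $\min_r m\,p_{(r)}/r$, where $p_{(1)}\le\dots\le p_{(m)}$ are the $p$-values of the children.

**Theorem 3** ([3, Theorem 3]). *Suppose that each hypothesis at levels $1,\dots,L-1$ is the intersection of its children, and that its $p$-value is a nondecreasing Borel function of theirs. Suppose that the null level-$L$ $p$-values are valid, and that the vector of all level-$L$ $p$-values is PRDS on each of them. Then:*

1. *TreeBH satisfies $\mathrm{sFDR}^L\le q^{(L)}$.*
2. *If every combination uses Simes' rule, then $\mathrm{sFDR}^\ell\le q^{(\ell)}$ for every $\ell$.*

Item 2 is stated in [3] for equal targets, a restriction that the proof does not need. For the last result, let $g(m)=\sum_{r=1}^m1/r$.

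**Theorem 4** ([3, Theorem 4]). *Replace the bound (3) by $q_i/g(M_i|\mathcal F_i|)$. If the null $p$-values are valid, then $\mathrm{sFDR}^\ell\le q^{(\ell)}$ for every $\ell$, whatever the dependence.*

## 4 Example and comparison

### 4.1 Example: the weight of a rejection

Take $\mathcal F_0=\{1,2,3\}$, $\mathcal F_1=\{4,5\}$ and $q^{(1)}=q^{(2)}=0.3$. Suppose that $p_2=0.15$, $p_3=0.6$ and $p_5=0.18$. If $H_1$ is rejected, there are two rejections at level 1, so $\mathcal F_1$ is tested with bound $0.2$. If $H_4$ is then rejected, so is $H_5$.

Thus, whenever $H_4$ is rejected, $R_4=4$ and $p_4\le q^{(2)}\cdot4/6$. The value $R_4=4$ was found from $\mathcal A_4=\{2,3,5\}$ alone. The $p$-values on the path decide whether the rejection occurs, but they do not affect its weight. Lemma 1 below states this in general, and explains why no assumption on the ancestors' $p$-values is needed.

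### 4.2 Comparison with earlier arguments

The tools of [5–8] do not apply directly to the counts $R_j$, because the event that $H_j$ is rejected involves the ancestors' $p$-values, which the PRDS assumption does not cover. A proof assembled from those tools needs a step like our Lemma 1, followed by the PRDS argument they contain. The table shows what each route requires when written out in full.

| Step | Proof in [3] | Using [5–8] | Here |
|---|---|---|---|
| Removing the path | Four systems of events and two lemmas | A step like Lemma 1 | One recursion |
| Passing from $\{p=x\}$ to $\{p\le x\}$ | Used | Used | Not needed |
| Bounding the contribution of one null | Sum over all values of the count, then telescope | Sum over all values of the count, then telescope | Quantile transform, then one use of validity |

## Conclusions

The guarantee for TreeBH rests on two facts. The weight of a rejection is a monotone function of $p$-values off its path. Under PRDS, the corresponding threshold can be represented as a nonincreasing function of the null $p$-value and independent noise, and such a threshold does no more harm than a constant one. For $L=1$ the argument also proves the PRDS theorem of [4].

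The quantile step uses PRDS as defined in [3, 4]. Under the weaker variant that conditions on $\{p_j\le x\}$, Theorem 1 still holds, but one should then replace Lemma 2 by [5, Lemma 3.2(ii)].

## Supplementary Material

For $j$ at level $\ell$ with parent $i$, let $n_j(\alpha)$ be the number of rejections made by BH in $\mathcal F_i$, with bound $\alpha$, when $p_j$ is replaced by zero:
$$n_j(\alpha)=\max\Big\{r\in\{1,\dots,m_j\}:\ 1+\#\{k\in\mathcal F_i\setminus\{j\}:p_k\le r\alpha/m_j\}\ge r\Big\}.$$
For every hypothesis, rejected or not, define
$$N_0=1,\qquad N_j=N_i\cdot n_j\big(q^{(\ell)}N_i/M_i\big)\in\{1,\dots,M_j\}. \tag{4}$$

**Lemma 1.** *The integer $N_j$ is a nonincreasing function of $(p_k:k\in\mathcal A_j)$. If TreeBH rejects $H_j$ at level $\ell$, then $N_j=R_j$ and $p_j\le q^{(\ell)}N_j/M_j$.*

**Lemma 2.** *Let $U$ be a valid $p$-value and let $N$ take values in $\{1,\dots,M\}$. Suppose that $G_r(x)=\mathbb P(N\le r\mid U=x)$ is nondecreasing in $x$ for each $r$. Then, for every $c\ge0$,*
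$$\mathbb E\,\frac{\mathbf 1\{U\le cN\}}{N}\le c .$$

The inequality in Lemma 2 is known [5, Lemma 3.2 and Proposition 3.6]. What we contribute is the proof below.

### Proof of Theorem 1

Let $j\in\mathcal H_0^\ell$. By Lemma 1, $\{N_j\le r\}$ is an increasing event in $(p_k:k\in\mathcal A_j)$. By PRDS, Lemma 2 therefore applies to $(p_j,N_j)$. Using (2), Lemma 1, Lemma 2 and (1), in that order,
$$\mathrm{sFDR}^\ell\le\sum_{j\in\mathcal H_0^\ell}\mathbb E\,\frac{\mathbf 1\{p_j\le q^{(\ell)}N_j/M_j\}}{N_j}\le\sum_{j\in\mathcal H_0^\ell}\frac{q^{(\ell)}}{M_j}\le q^{(\ell)}.\qquad\square$$

*Proof of Lemma 1.* We use induction on the level, starting from $N_0=R_0=1$. The count $n_j(\alpha)$ is nondecreasing in $\alpha$, is nonincreasing in the $p$-values of the siblings of $j$, and involves no other $p$-values. So (4) passes the first assertion from $i$ to $j$.

If $H_j$ is rejected, then so is $H_i$. Hence $N_i=R_i$, and the argument of $n_j$ in (4) is the actual bound $q_i$. Put $s=|\mathcal S_i|$, so that $p_j\le sq_i/m_j$. For $r\ge s$, the value $p_j$ is already at most $rq_i/m_j$, so replacing it by zero does not change the BH condition at $r$. That condition holds at $r=s$ and at no larger $r$. Thus $n_j(q_i)=s$, which gives $N_j=R_is=R_j$ and $p_j\le sq_i/m_j=q^{(\ell)}N_j/M_j$. $\square$

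*Proof of Lemma 2.* Take $G_M\equiv1$, and regard each $G_r$ as a nondecreasing function on all of $[0,1]$. (A version given only on a set of full measure extends by taking suprema from the left.) Let $W$ be uniform on $(0,1)$ and independent of $U$, and form the conditional quantile
$$\varphi(x)=\min\{r:\ W\le G_r(x)\}.$$
Then $\varphi$ is nonincreasing in $x$. Given $U$, the variable $\varphi(U)$ has distribution function $r\mapsto G_r(U)$, so $(U,\varphi(U))$ has the same law as $(U,N)$.

Fix the value of $W$. Among the points $x\in[0,1]$ with $x\le c\varphi(x)$, which include $0$, choose a point $y$ where $\varphi$ is smallest, and put $K=\varphi(y)$. Every such $x$ has $\varphi(x)\ge K$. It also has $x\le cK$: either $x\le y\le cK$, or $x>y$ and $x\le c\varphi(x)\le cK$. Therefore
$$\frac{\mathbf 1\{U\le c\varphi(U)\}}{\varphi(U)}\le\frac{\mathbf 1\{U\le cK\}}{K}.$$
With $W$ fixed, $K$ is a constant and $U$ is still valid, so the right side has expectation at most $c$. Averaging the left side over $W$ completes the proof. $\square$

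### Proofs of Theorems 2, 3 and 4

*Proof of Theorem 2.* Redefine $n_j(\alpha)$ as the number of rejections made at any value of $p_j$ for which $H_j$ is rejected, or as 1 if there is no such value. This is well defined because the procedures are simple. (For Borel procedures it is universally measurable, which suffices.) By induction in (4), $N_i$ depends only on the $p$-values in $\mathcal A_i$, and equals $R_i$ when $H_i$ is rejected. In particular, $N_i$ is independent of the $p$-values in $\mathcal F_i$. Conditioning on $N_i$, we bound the error rate by
$$\sum_{i\text{ at level }\ell-1}\mathbb E\,\frac{\mathcal C_i(q^{(\ell)}N_i/M_i)}{N_i}\le\sum_{i\text{ at level }\ell-1}\frac{q^{(\ell)}}{M_i}\le q^{(\ell)}.\qquad\square$$

*Proof of Theorem 3.* The combination rules are nondecreasing, so by Lemma 1 each $N_j$ is a nonincreasing function of the level-$L$ $p$-values. The proof of Theorem 1 then applies with $\ell=L$, which gives item 1.

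For item 2 we use the consonance argument of [3, Proposition 1]. Fix $\ell$. The targets $q^{(k)}$ with $k>\ell$ do not affect $\mathrm{sFDR}^\ell$, so we may set them all equal to $q^{(\ell)}$. A rejected $H_i$ at a level $k$ with $\ell\le k<L$ then has $p_i\le q^{(\ell)}R_i/M_i=q_i$. Since $p_i$ is a Simes $p$-value, BH makes at least one rejection in $\mathcal F_i$. If $H_i$ is null, its rejected children are null too, and their weights in (2) sum to $1/R_i$. Hence $\mathrm{sFDP}^k\le\mathrm{sFDP}^{k+1}$, and item 1 gives $\mathrm{sFDR}^\ell\le\mathrm{sFDR}^L\le q^{(\ell)}$. $\square$

*Proof of Theorem 4.* We follow the single-family argument in [8, Section 5]. Let $j\in\mathcal H_0^\ell$ and $c=q^{(\ell)}/\{M_j\,g(M_j)\}$. If $H_j$ is rejected, then $p_j\le cR_j$ with $1\le R_j\le M_j$. Its contribution to (2) is therefore at most $f(p_j)$, where
$$f(x)=\max_{1\le r\le M_j}\frac{\mathbf 1\{x\le cr\}}{r}.$$
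Since $f$ is nonincreasing and $p_j$ is valid, $\mathbb E f(p_j)\le\int_0^1f(x)\,dx\le c\,g(M_j)=q^{(\ell)}/M_j$. Summing over $j$ and using (1) completes the proof. $\square$
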